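# Learning Decision Trees at Every Input with a Short Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

Kushilevitz and Mansour showed that decision trees with linear operations over $GF(2)$ can be learned from membership queries in deterministic polynomial time, with small error under the *uniform* distribution. We replace this average-case guarantee by a pointwise one. Given queries to an *arbitrary* boolean function $f$, our deterministic algorithm runs in time $poly(n,2^d)$. Its hypothesis is correct at *every* input that lies in an affine subspace of codimension at most $d$ on which $f$ is constant.

As a result, one hypothesis, computed in polynomial time, is accurate for a polynomial-size tree under all *spread* distributions at once. These include Santha–Vazirani sources, bounded-width Ising models, and arbitrary distributions perturbed by constant-rate noise. Among translation-invariant families of distributions, no others can be handled with membership queries alone.

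With randomization, the pointwise guarantee extends to polynomial equations of any fixed degree. In particular, logarithmic-depth trees whose nodes compute such polynomials can be exactly identified in polynomial time.

## 1 Introduction

A basic result on learning with membership queries is the theorem of Kushilevitz and Mansour [KM93]. It concerns decision trees in which each node tests the parity of a subset of the $n$ variables. A tree with $m$ leaves is learned deterministically, to error $\varepsilon$ under the uniform distribution, in time $poly(n,m,1/\varepsilon)$. A tree of depth $d$ is identified exactly in time $poly(n,2^d)$.

The first guarantee does not say *where* the hypothesis errs. For instance, independent bits of bias $1/3$ concentrate on a set of exponentially small uniform measure, and the guarantee permits errors on all of it. The second guarantee is lost as soon as the tree has one long path.

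We prove a theorem that contains both. A *parity certificate* of size $d$ for an input $x$ is a system of at most $d$ affine equations, satisfied by $x$, on whose solution set $f$ is constant. Our main result (Theorem 4.2) is a deterministic, non-adaptive algorithm, running in time $poly(n,2^d)$, whose hypothesis is correct at every input that has such a certificate. Nothing is assumed about $f$ elsewhere. The hypothesis is therefore correct on all leaves of depth at most $d$, in every tree that computes $f$, whatever its size.

The theorem has the following consequences.

- The main theorem of [KM93] holds, still in deterministic polynomial time, for every distribution under which the probability of an affine subspace decays exponentially with its codimension (Theorem 5.1). The learner needs neither a description of the distribution nor samples from it. For translation-invariant families this condition is also necessary (Theorem 5.3).
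- A function with certificates of size $d$ everywhere is exactly identified in time $poly(n,2^d)$ (Theorem 5.4). The algorithm of [KM93] gives $poly(n,2^{d^2})$.
- Given random examples as well, trees that have logarithmic depth apart from one arbitrarily long path are learnable in polynomial time under *every* distribution (Theorem 5.5).

The proof combines three ingredients.

- *A transfer lemma.* We query $f$ on a fixed small-bias set $S$. The answers need not reveal any Fourier coefficient of $f$. Nevertheless, for every $x$ they determine a labeling of $x\oplus S$ that is nearly correct on all large subspaces where $f$ is constant.
- *An algorithm for the transfer.* The labeling solves a linear program with exponentially many constraints. We find violated constraints by list decoding.
- *A local decoder.* We recover $f(x)$ from the labels of a small cube through $x$. Only labels inside the unknown certificate have to be correct.

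Theorem 6.3 extends the pointwise guarantee, with a randomized algorithm, to certificates made of polynomial equations of any fixed degree.

Our hypotheses are circuits rather than trees, and the exponents in the running times are large. We do not obtain distribution-free learning of all polynomial-size trees with linear operations.

### 1.1 Relations to Other Works

The algorithm of [KM93], which builds on [GL89], was extended under the uniform distribution to DNF [Jac97] and to agnostic learning [GKK08]. There are versions for bounded product distributions [Bel92, Jac97, Fel12] and for certain tree-structured Bayesian networks [HK25]. These use a basis adapted to the distribution, in which a single long parity can have exponential $L_1$-norm. Smooth distributions were studied in [AFK13], for ordinary trees and sparse polynomials. All of these guarantees concern the average error under one distribution.

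Ordinary decision trees are learnable under every distribution from queries and examples [Bsh95]. The method of multiplicity automata [BBBKV00] also applies to linear operations, but a leaf below $j$ parity tests may need $2^j$ states. To our knowledge, no polynomial-time algorithm has been published for polynomial-size trees with linear operations under general Santha–Vazirani sources. Parity certificates were studied in [ZS10].

Several of our tools are borrowed.

- Matching Fourier coefficients by a bounded function appears in [TTV09, Fel12].
- Our use of the minimax theorem follows proofs of the dense model theorem [RTTV08]. We allow large signed weights on the queried points, which lets us work with an inverse-polynomial bias.
- The query set is from [AGHP92]. Its list decoding is the standard one for concatenated codes (see [STV01]).
- Correcting a value from a cube through the point is classical for low-degree polynomials [AKKLR05], and [GNSTW16] gives a corrector for low-sensitivity functions. Both assume global structure. Our decoder uses low-degree annihilators instead, as algebraic cryptanalysis does [CM03].

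For quadratic polynomials there are analogues of [GL89]; see [CBADG26, ADGG26]. Section 6 does not use them. It combines the differencing behind the Gowers norms (see [VW08]) with two recent ideas. One is to refit a representation after each input symbol [LM24]. The other is to use predictions as labels for the next stage, while adding up the losses in correlation with a fixed test [Ghe27].

### 1.2 Organization

Section 2 gives the definitions. Section 3 proves the transfer lemma and its algorithmic version. Section 4 proves the main theorem, and Section 5 applies it to decision trees. Section 6 treats polynomial operations. Section 7 lists extensions and open problems.

## 2 Preliminaries

### 2.1 Fourier Transform

We identify $\{0,1\}^n$ with $GF(2)^n$. A function is *boolean* if its values are $\pm1$, and we set $sign(0)=1$. Write $\langle g,h\rangle=E[gh]$ for the uniform inner product. Let $\chi_z(x)=(-1)^{z\cdot x}$, $\hat g(z)=\langle g,\chi_z\rangle$ and $L_1(g)=\sum_z|\hat g(z)|$.

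We use three standard facts: $|g(x)|\le L_1(g)$ for all $x$; $L_1(gh)\le L_1(g)L_1(h)$; and the indicator $1_A$ of a nonempty affine subspace has $L_1(1_A)=1$.

### 2.2 Decision Trees and Certificates

In a *tree with linear operations*, each inner node branches on a linear function of the input over $GF(2)$, and each leaf is labeled $\pm1$. In a *tree with degree-$k$ operations*, the nodes may use polynomials of degree at most $k$.

An input $x$ is *$(k,d)$-certified* for $f$ if $f$ is constant on some set $Z\ni x$ that is the common zero set of at most $d$ polynomials of degree at most $k$. For $k=1$ we say *$d$-certified*. In that case $Z$ is an affine subspace of codimension at most $d$. An input that reaches a leaf of depth at most $d$ is certified by the tests on its path.

### 2.3 Learning Model

The learner may ask for $f(y)$ at points $y$ of its choice. It outputs a circuit $h$, which has no access to $f$. The learner is *non-adaptive* if its query points depend only on its parameters and its coin tosses. The error of $h$ under a distribution $D$ is $\Pr_{x\sim D}[h(x)\ne f(x)]$. Random examples are used only in Theorem 5.5.

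## 3 Transferring Labels to a Shifted Set

In this section $f$ is any boolean function and $\eta\le1/2$ is a power of two. Let $\Lambda=2/\eta^4$, and let $q$ be the least power of two with $q\ge64n(\Lambda/\eta)^4$.

Let $F=GF(q)$, with trace map $Tr:F\to GF(2)$, and let $\Omega=F^2$. For $\omega=(a,b)\in\Omega$, let $s_\omega\in\{0,1\}^n$ have $i$-th bit $Tr(ba^{i-1})$. These $q^2$ points are our queries. Throughout, $\omega$ is uniform in $\Omega$.

Associate with $z\in\{0,1\}^n$ the polynomial $z(a)=\sum_iz_ia^{i-1}$. Then $z\cdot s_{(a,b)}=Tr(b\,z(a))$. For $z\neq0$ it follows that $E[\chi_z(s_\omega)]=\Pr_a[z(a)=0]\le n/q$. Expanding in characters gives, for every real function $\psi$ and every $x$,

$$\big|E[\psi(x\oplus s_\omega)]-E[\psi(s_\omega)]\big|\le\frac{2n}{q}L_1(\psi).\tag{1}$$

We need the following form of Reed–Solomon list decoding.

**Theorem 3.1 ([GS99, RR00])** *Given $N\geq 1$ distinct pairs in $F^2$, all polynomials of degree less than $n$ whose graphs contain at least $2\sqrt{nN}$ of the pairs can be listed in deterministic time $poly(n,q)$.*

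**Lemma 3.2** *Let $\theta=\eta/\Lambda$. Given a rational table $r:\Omega\to[-1,1]$, all $z$ with $|E[r(\omega)\chi_z(s_\omega)]|\ge\theta$ can be listed in deterministic polynomial time.*

**Proof:** For each $a\in F$ compute
$$L_a=\{c\in F:\ |E_b[r(a,b)(-1)^{Tr(bc)}]|\ge\theta/2\}.$$
By Parseval's identity $|L_a|\le4/\theta^2$. So there are $N\le4q/\theta^2$ pairs $(a,c)$ with $c\in L_a$.

If $z$ is as in the statement, then $z(a)\in L_a$ for at least $\theta q/2$ values of $a$. Since $q\ge64n/\theta^4$, we have $\theta q/2\ge4\sqrt{nq}/\theta\ge2\sqrt{nN}$. Apply Theorem 3.1 and test each candidate. □

Fix an input $x$. We seek predictions $p:\Omega\to[0,1]$ and weights $w:\Omega\to[-\Lambda,\Lambda]$. Write $p_{+1}=p$ and $p_{-1}=1-p$. We think of $p_\sigma(\omega)$ as our confidence that $f(x\oplus s_\omega)=\sigma$. For $\sigma=\pm1$ and a real function $\varphi$, define

$$\Gamma_\sigma(\varphi)=E\big[p_\sigma(\omega)\,\varphi(x\oplus s_\omega)\big]-E\big[w(\omega)\,1[f(s_\omega)=\sigma]\,\varphi(s_\omega)\big].$$

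Call $(p,w)$ *$\rho$-balanced* if $|\Gamma_\sigma(\chi_z)|\le\rho$ for all $\sigma$ and $z$. This condition involves $f$ only at the queried points.

**Lemma 3.3** *For every $f$ and $x$ there is an $\eta$-balanced pair.*

**Proof:** Consider the game in which the minimizer chooses $(p,w)$, the maximizer chooses functions $\varphi_{+1},\varphi_{-1}$ with $L_1(\varphi_{+1})+L_1(\varphi_{-1})\le1$, and the payoff is $\sum_\sigma\Gamma_\sigma(\varphi_\sigma)$. Both strategy sets are compact and convex, and the payoff is affine in each strategy. The best payoff against $(p,w)$ is $\max_{\sigma,z}|\Gamma_\sigma(\chi_z)|$. By the minimax theorem, it suffices to answer each fixed $(\varphi_{+1},\varphi_{-1})$ with payoff at most $\eta$.

Let $p_\sigma(\omega)=1$ for a $\sigma$ that minimizes $\varphi_\sigma(x\oplus s_\omega)$. Let $w(\omega)=\Lambda\cdot sign(\varphi_{f(s_\omega)}(s_\omega))$. The payoff is then
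$$E\big[\min_\sigma\varphi_\sigma(x\oplus s_\omega)\big]-\Lambda\kappa,\qquad\text{where }\kappa=E\big|\varphi_{f(s_\omega)}(s_\omega)\big|.$$
Since $|\varphi_\sigma|\le1$, the payoff is at most $0$ if $\kappa\ge1/\Lambda$.

Otherwise let $\psi=\varphi_{+1}^2\varphi_{-1}^2$. Then $L_1(\psi)\le1$ and $E[\psi(s_\omega)]\le\kappa<1/\Lambda$. By (1),
$$E[\psi(x\oplus s_\omega)]\le1/\Lambda+2n/q\le\eta^4.$$
At every point, $\min_\sigma\varphi_\sigma\le\psi^{1/4}$. Jensen's inequality now bounds the payoff by $\eta$. □

### The Algorithm

Give the pairs $(p,w)$ the inner product $E[pp'+ww']$. Each $\pm\Gamma_\sigma(\chi_z)$ is an affine function of $(p,w)$. Its gradient with respect to this inner product has entries in $\{0,\pm1\}$, and so has squared norm at most $2$.

```
SUBROUTINE Transfer(x)
    p := 0;  w := 0
    WHILE some G = ±Γ_σ(χ_z) has G(p,w) > 2η
        (p,w) := (p,w) − (η/2)·(gradient of G)
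        clip p to [0,1] and w to [−Λ,Λ], entry by entry
    RETURN g_x, where g_x(ω) = sign(p(ω) − 1/2)
```

Figure 1: Subroutine Transfer

**Lemma 3.4** *Subroutine `Transfer` runs in deterministic time $poly(n,1/\eta)$.*

**Proof:** Suppose $|\Gamma_\sigma(\chi_z)|>2\eta$. Then one of its two terms exceeds $\eta$ in absolute value. Since $\chi_z(x\oplus s_\omega)=\chi_z(x)\chi_z(s_\omega)$, Lemma 3.2 lists $z$ when applied either to $p_\sigma$ or to $w(\omega)1[f(s_\omega)=\sigma]/\Lambda$. Four applications of that lemma therefore find a violated constraint whenever one exists.

Let $\pi^*$ be an $\eta$-balanced pair, $\pi$ the current pair, and $u$ the gradient used in an iteration. The inner product of $u$ with $\pi-\pi^*$ equals $G(\pi)-G(\pi^*)>\eta$. Clipping cannot increase the distance to $\pi^*$. So the next pair $\pi'$ satisfies
$$\|\pi'-\pi^*\|^2\le\|\pi-\pi^*\|^2-\eta^2+\eta^2/2.$$
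Initially the squared distance is at most $1+\Lambda^2$. Hence there are at most $2(1+\Lambda^2)/\eta^2$ iterations. All entries remain integer multiples of $\eta/2$. □

**Theorem 3.5** *Given $x$ and the values $f(s_\omega)$, `Transfer` computes $g_x:\Omega\to\{\pm1\}$ in deterministic time $poly(n,1/\eta)$. For every affine subspace $A$ on which $f$ has a constant value $v$,*
$$\Pr_\omega\big[x\oplus s_\omega\in A\ \text{ and }\ g_x(\omega)\ne v\big]\le4\eta.$$

**Proof:** The final pair is $2\eta$-balanced and $L_1(1_A)=1$, so $\Gamma_{-v}(1_A)\le2\eta$. The second term of $\Gamma_{-v}(1_A)$ vanishes, because $f$ never equals $-v$ on $A$. Thus
$$E[p_{-v}(\omega)1_A(x\oplus s_\omega)]\le2\eta.$$
Finally, $p_{-v}$ is nonnegative, and it is at least $1/2$ wherever $g_x\ne v$. □

## 4 Inputs with Short Certificates

Theorem 3.5 says nothing about labels outside $A$, and we do not know $A$. The following decoder needs no such information.

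Let $t=2e+1$ and $G:\{0,1\}^t\setminus\{0\}\to\{\pm1\}$. Say that $G$ *supports* the value $v$ if some polynomial $P$ over $GF(2)$, of degree at most $e$, satisfies
$$P(0)=1,\qquad P(c)=0\ \text{ for all }c\ne0\text{ with }G(c)\ne v.$$

**Lemma 4.1** *$G$ supports at most one value. This value can be found, if it exists, in time $2^{O(e)}$.*

**Proof:** Suppose that $P$ and $P'$ witness $+1$ and $-1$. Then $PP'$ is $1$ at the origin and $0$ elsewhere, so its multilinear form is $\prod_{i=1}^t(1+c_i)$. This has degree $t>2e$, a contradiction. For each $v$, the conditions on $P$ are $2^t$ linear equations in at most $2^t$ unknown coefficients. □

Let `Decode`$(G)$ be the supported value, or $+1$ if there is none.

**Theorem 4.2** *There is a deterministic non-adaptive algorithm that, given $d$ and membership queries to any boolean function $f$, outputs a circuit $h$ such that*
$$h(x)=f(x)\quad\text{for every $d$-certified input }x.$$
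*It makes $n^2\,2^{O(d)}$ queries and runs in time $poly(n,2^d)$.*

**Proof:** Take $e=d$, $t=2d+1$ and $\eta=2^{-t-4}$, and query $f$ at all points $s_\omega$. Since $q\ge2^t$, we can fix an injective $GF(2)$-linear map $\iota:\{0,1\}^t\to F$.

On input $x$, the hypothesis computes $g_x$ from the stored answers. For every $(a,b)\in\Omega$ it runs `Decode` on
$$G_{a,b}(c)=g_x\big(a,\,b\,\iota(c)\big),$$
and it outputs the majority of the results. This takes time $poly(n,2^d)$, so a circuit for $h$ can be built within the stated bound.

Let $x$ lie in an affine subspace $A$ of codimension at most $d$ on which $f=v$. Call $\omega$ *bad* if $x\oplus s_\omega\in A$ and $g_x(\omega)\ne v$. For each $c\ne0$, the pair $(a,b\,\iota(c))$ is uniform in $\Omega$ when $(a,b)$ is. By Theorem 3.5, the fraction of $(a,b)$ for which one of these pairs is bad is at most $2^t\cdot4\eta=1/4$.

Fix any other $(a,b)$, and put
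$$P(c)=1_A\big(x\oplus s_{(a,\,b\,\iota(c))}\big).$$
The map $c\mapsto s_{(a,b\,\iota(c))}$ is linear over $GF(2)$. Hence $P$ is a product of at most $d$ affine functions, and $P(0)=1_A(x)=1$. If $c\ne0$ and $P(c)=1$, then $G_{a,b}(c)=v$, because the corresponding pair is not bad. So $G_{a,b}$ supports $v$, and by Lemma 4.1 `Decode` returns $v$. At least three quarters of the votes therefore equal $f(x)$. □

## 5 Decision Trees

The hypothesis of Theorem 4.2 errs only on leaves of codimension greater than $d$. To bound its error under a distribution, it is enough to bound the mass of those leaves.

Call $D$ *$(K,\alpha)$-spread*, for $K\ge1$ and $0<\alpha\le1$, if $D(A)\le K2^{-\alpha j}$ for every $j$ and every affine subspace $A$ of codimension $j$. The uniform distribution is $(1,1)$-spread, and that case of the next theorem is the main theorem of [KM93].

**Theorem 5.1** *Let $f$ be computed by a tree with linear operations and at most $m$ leaves. Given $m,K,\alpha,\varepsilon$ and membership queries, a deterministic non-adaptive algorithm outputs one hypothesis whose error is at most $\varepsilon$ under every $(K,\alpha)$-spread distribution. It runs in time $poly\big(n,(mK/\varepsilon)^{1/\alpha}\big)$.*

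**Proof:** Apply Theorem 4.2 with $d=\lceil\alpha^{-1}\log_2(mK/\varepsilon)\rceil$. The inputs reaching a leaf, if there are any, form an affine subspace on which $f$ is constant. The leaves of codimension greater than $d$ have total mass at most $mK2^{-\alpha d}\le\varepsilon$. □

A *Santha–Vazirani source* with parameter $\rho>0$ is a distribution in which each bit, given the earlier bits, takes each value with probability at least $\rho$.

**Claim 5.2** *Such a source is $(1,\log_2\frac1{1-\rho})$-spread.*

**Proof:** By Gaussian elimination, a subspace of codimension $j$ is defined by $j$ equations whose last variables are distinct. Reveal the bits in order. Each of these $j$ variables must take a value determined by earlier bits, which happens with conditional probability at most $1-\rho$. □

The claim covers any distribution whose bits are then flipped independently with probability $\rho\le1/2$. It also covers Ising models with $|h_i|+\sum_j|J_{ij}|\le B$ for all $i$, where $h_i$ are the fields and $J_{ij}$ the couplings. There one may take $\rho=1/(1+e^{2B})$, and no high-temperature condition is needed.

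Spreadness is preserved by arbitrary mixtures and by invertible affine maps. Conditioning on an event of probability $\gamma$ replaces $K$ by $K/\gamma$.

### Necessity of the Condition

Let $\mathcal D$ be a family of distributions on cubes of various dimensions. Call it *spread* if there are constants $C,\alpha$ such that each member on $\{0,1\}^n$ is $((2n)^C,\alpha)$-spread. Call it *translation-invariant* if it is closed under the maps $x\mapsto x\oplus y$.

**Theorem 5.3** *For a translation-invariant family $\mathcal D$, the following are equivalent.*

1. *$\mathcal D$ is spread.*
2. *Trees with linear operations can be learned from membership queries in deterministic time $poly(n,m,1/\varepsilon)$, with error at most $\varepsilon$ under all $D\in\mathcal D$ at once.*
3. *Some randomized algorithm, given no information about $D$, makes $poly(n,m,1/\varepsilon)$ membership queries, and for each such tree and each $D\in\mathcal D$ has error at most $\varepsilon$ with probability at least $2/3$.*

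**Proof:** Theorem 5.1 shows that 1 implies 2, and 2 implies 3 trivially.

Assume 3. Let $D\in\mathcal D$, and let $A$ have codimension $j$ and $D(A)>0$. Choose a rational $\varepsilon$ between $D(A)/4$ and $D(A)/3$. Let $D_y$ be the translate of $D$ by $y$. Let $f_y$ be $+1$ on $A\oplus y$ and $-1$ elsewhere. It has a tree with at most $n+1$ leaves. Let $Q$ be the query bound for $m=n+1$ and this $\varepsilon$.

Run the algorithm on the constant function $-1$, and choose $y$ uniformly and independently. With probability at least $2/3-Q2^{-j}$, the output satisfies $D_y(h=+1)\le\varepsilon$ and no query lies in $A\oplus y$. In that event the same coins produce the same $h$ on the target $f_y$. Its error under $D_y$ is then at least $D(A)-\varepsilon>\varepsilon$.

Hence $2/3-Q2^{-j}\le1/3$. So $2^j\le3Q\le(2n/\varepsilon)^{C'}$ for a constant $C'\geq1$. This gives $D(A)\le4\varepsilon\le8n\,2^{-j/C'}$, and $\mathcal D$ is spread. □

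The same functions $f_y$ show that Theorem 4.2 requires $\Omega(2^d)$ queries for $d\le n$.

### Exact Reconstruction

When all inputs are certified, Theorem 4.2 reads as follows.

**Theorem 5.4** *If every input is $d$-certified for $f$, then a circuit equal to $f$ can be found from non-adaptive membership queries in deterministic time $poly(n,2^d)$.*

Such a function has a tree of depth at most $d^2$ [ZS10], which is how [KM93] would apply. That depth can be necessary. The OR of $d$ disjoint ANDs of $d$ variables has certificates of size $d$, while its degree over $GF(2)$ is $d^2$.

### Arbitrary Distributions

Random examples let us follow a long path. The next proof uses nested differences, as in [HSW90].

**Theorem 5.5** *Suppose $f$ has a tree with linear operations containing a root-to-leaf path such that every subtree hanging off the path has depth at most $d$. Under any distribution, $f$ can be learned to error $\varepsilon$, with probability $1-\delta$, from random examples and membership queries in time $poly(n,2^d,1/\varepsilon,\log(1/\delta))$.*

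**Proof:** Draw a sample $Y$ and let $A_0=\{0,1\}^n$. Given an affine subspace $A_j$, identify it with a cube in a canonical way. Apply Theorem 4.2, with parameter $d+1$, to the restriction of $f$ to $A_j$, and call the result $h_j$. (If $A_j$ is a single point, just query it.) Let $A_{j+1}$ be the affine hull of the points of $Y\cap A_j$ on which $h_j$ errs, and stop if there are none.

The hypothesis is $h(x)=h_j(x)$, for the last $j$ with $x\in A_j$. By construction it is correct on $Y$.

To bound the number of rounds, descend the path for as long as all of $A_j$ stays on it. If all of $A_j$ reaches the final leaf or enters one hanging subtree, then $h_j$ is exact. Otherwise some node splits $A_j$ into two affine halves, one of which enters a hanging subtree. The points of that half are $(d+1)$-certified within $A_j$, so $A_{j+1}$ lies in the other half. Thus there are at most $n+1$ rounds.

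For fixed $f$, the hypothesis is determined by the chain of subspaces, and there are $2^{O(n^3)}$ chains. A hypothesis with error above $\varepsilon$ is correct on $Y$ with probability at most $e^{-\varepsilon|Y|}$. By a union bound, $|Y|=O((n^3+\log(1/\delta))/\varepsilon)$ suffices. □

## 6 Polynomial Operations

Lemma 4.1 applies to certificates of any degree, so only Section 3 has to be replaced. Let $\mathcal P_k$ be the set of functions $(-1)^{P}$ with $\deg P\le k$.

All real-valued functions below take dyadic values in $[-1,1]$, with a precision fixed in advance. Running times are also polynomial in the number of bits of precision. To *round* $g$ is to replace it by $sign(g-\tau)$, for one threshold $\tau$ chosen uniformly among the midpoints of this dyadic grid. Rounding preserves the expected value at every point.

We first record a standard fitting argument. Let $\beta<1$ be a power of two, and let $T=1/\beta^2$. Given a function $s$, define $s_0=0$ and, for $0\le j<T$,
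$$r_j=(s-s_j)/2,\qquad s_{j+1}=clip_{[-1,1]}(s_j+\beta u_j).\tag{2}$$
Here $u_j$ is a random boolean function that may depend on the earlier steps. The *fit* of $s$ is $s_J$, for an independent uniform $J\in\{0,\dots,T-1\}$.

**Lemma 6.1** *Fix a boolean function $c$, and numbers $C\ge1$ and $\gamma\ne0$. Suppose that for each $j$, conditioned on the earlier steps, $E\langle r_j,u_j\rangle\ge|\gamma\langle r_j,c\rangle|^C-\beta/2$. Then $E|\langle s-s_J,c\rangle|\le2\beta^{1/C}/|\gamma|$.*

**Proof:** Clipping does not increase the distance to $s$, so
$$\|s-s_{j+1}\|^2\le\|s-s_j\|^2-4\beta\langle r_j,u_j\rangle+\beta^2.$$
Summing over $j$ and using $\|s\|^2\le1$ gives $E\langle r_J,u_J\rangle\le\beta/2$. Hence $E|\gamma\langle r_J,c\rangle|^C\le\beta$, and Jensen's inequality completes the proof. □

**Lemma 6.2** *For every fixed $k\ge0$ there is a non-adaptive randomized procedure $Weak_k(g,\xi)$ with the following property. Given queries to $g:\{0,1\}^n\to[-1,1]$, it runs in time $poly(n,1/\xi)$ and outputs a boolean circuit $h$ such that*
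$$E\langle g,h\rangle\ge|\langle g,c\rangle|^{2^{k+1}}-\xi\qquad\text{for every }c\in\mathcal P_k.$$

**Proof:** If $k=0$ or $n=0$, output the constant obtained by rounding $g$ at a uniform point. Then $E\langle g,h\rangle=(E[g])^2$, which suffices. Otherwise we use induction on $k$. Put $C=2^k$.

*A basic step.* Let $r$ be a function and $c'$ a boolean function on some cube. Suppose that $(\phi,c_\phi)$ is a random pair of boolean functions such that $c'c_\phi\in\mathcal P_{k-1}$ always, and $E[\phi(y)c_\phi(y)]=\gamma'$ for every $y$. Set $u=\phi\cdot Weak_{k-1}(r\phi,\xi')$, using fresh coins. The induction hypothesis and Jensen's inequality give
$$E\langle r,u\rangle\ \ge\ E|\langle r\phi,c'c_\phi\rangle|^C-\xi'\ \ge\ |\gamma'\langle r,c'\rangle|^C-\xi'.\tag{3}$$

*A sequence of functions.* Let $\zeta=\xi/(2C)$, and let $\beta$ be the largest power of two not exceeding $(\zeta^2/(2n))^C$. Set $G_0=g$. For $i=1,\dots,n$ and each prefix $x'\in\{0,1\}^i$, let $G_i(x',\cdot)$ be the fit (2) of $s=G_{i-1}(x',\cdot)$, with
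$$u_j=\phi_{ij}\cdot Weak_{k-1}(r_j\phi_{ij},\beta/2).$$
Here $\phi_{ij}$ is the rounding of $y\mapsto g((0^i,y)\oplus a_{ij})$, for a fresh uniform $a_{ij}\in\{0,1\}^n$. All random choices at level $i$ are shared by all prefixes, and are independent of the other levels.

Fix $c\in\mathcal P_k$ and let $\gamma=\langle g,c\rangle$. Condition on the levels before $i$, and fix $x'$. Take $c'(y)=c(x',y)$ and $c_\phi(y)=c((0^i,y)\oplus a_{ij})$. The arguments of $c$ in these two expressions differ by a vector independent of $y$, so $c'c_\phi\in\mathcal P_{k-1}$. Also, $E[\phi_{ij}(y)c_\phi(y)]=\gamma$ for every $y$.

If $|\gamma|\ge\zeta$, then (3) and Lemma 6.1 show that the fit changes the correlation with $c'$ by at most $2\beta^{1/C}/\zeta\le\zeta/n$ in expectation. Averaging over $x'$ and summing over $i$, we get
$$\big|E\langle G_n,c\rangle-\gamma\big|\le\zeta\qquad\text{whenever }|\gamma|\ge\zeta.\tag{4}$$

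*A circuit for $G_n$.* Let $Q_i\subseteq\{0,1\}^{n-i}$ be the set of points queried by the $T$ calls to $Weak_{k-1}$ at level $i$. By non-adaptivity, $Q_i$ depends only on the coins and not on the prefix. Store the following values:

- $g$ on $\{0,1\}\times Q_1$;
- each $\phi_{ij}$ with $i<n$, on $Q_i\cup(\{0,1\}\times Q_{i+1})$;
- each $\phi_{nj}$, at its single point.

This takes polynomially many non-adaptive queries to $g$.

Given $x$, we carry out level $i$ only for the prefix $x_1\cdots x_i$. Besides stored values, this requires $G_{i-1}(x_1\cdots x_i,y)$ for $y\in Q_i$. For $i=1$ these values are stored. For $i>1$ they are computed by (2), from the circuits returned at level $i-1$ and the stored values $\phi_{i-1,j}(x_i,y)$. In all there are $nT$ calls to $Weak_{k-1}$. So $G_n$ has a polynomial-size circuit that makes no queries, and we can construct it.

*The output.* Let $\phi$ be the rounding of $y\mapsto G_n(y\oplus a)$ for a fresh uniform $a$. Output $h=\phi\cdot Weak_{k-1}(g\phi,\xi/2)$. The new queries to $g$ are again non-adaptive. Apply (3) with $r=g$, $c'=c$, $c_\phi(y)=c(y\oplus a)$ and $\gamma'=E\langle G_n,c\rangle$. It gives
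$$E\langle g,h\rangle\ge|\gamma\gamma'|^C-\xi/2.$$
If $|\gamma|\ge\zeta$, then (4) yields $|\gamma\gamma'|^C\ge|\gamma|^{2C}-C\zeta$. If $|\gamma|<\zeta$, the same inequality holds because its right side is negative. Since $C\zeta=\xi/2$, the lemma follows. □

**Theorem 6.3** *Fix $k\ge1$. Given $d,\delta$ and membership queries to any boolean function $f$, a randomized algorithm runs in time $poly(n,2^d,\log(1/\delta))$ and outputs a circuit that, with probability at least $1-\delta$, agrees with $f$ at every $(k,d)$-certified input. In particular, it exactly identifies every depth-$d$ tree with degree-$k$ operations.*

**Proof:** Let $e=kd$, $t=2e+1$, $C=2^{k+1}$ and $\beta=2^{-C(t+3)}$. A *trial* computes the fit $g$ of $s=f$, with $u_j=Weak_k(r_j,\beta/2)$. It also draws a uniform linear map $M:\{0,1\}^t\to\{0,1\}^n$. Its prediction at $x$ is `Decode` applied to $y\mapsto sign(g(x\oplus My))$.

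Let $x$ have a certificate $Z$ on which $f=v$. By Lemmas 6.1 and 6.2, with $\gamma=1$, we have $E|\langle f-g,c\rangle|\le2^{-t-2}$ for every $c\in\mathcal P_k$. If the polynomials $P_i$ define $Z$, then $1_Z=\prod_i\frac{1+(-1)^{P_i}}2$ is an average of members of $\mathcal P_k$. Also, $v(f-g)=1-vg$ on $Z$, and this quantity is nonnegative and at least $1$ where $sign(g)\ne v$. Hence, for a uniform $x'$,
$$\Pr_{g,x'}\big[x'\in Z,\ sign(g(x'))\ne v\big]\le E|\langle f-g,1_Z\rangle|\le2^{-t-2}.$$

For each $y\ne0$, the point $x\oplus My$ is uniform and independent of $g$. So with probability at least $3/4$, all such points that lie in $Z$ receive the label $v$. In that case $y\mapsto1_Z(x\oplus My)$, which has degree at most $e$, witnesses that $v$ is supported. By Lemma 4.1 the trial predicts $v$.

Output the majority of $O(n+\log(1/\delta))$ independent trials. Hoeffding's inequality and a union bound over the $2^n$ inputs finish the proof. □

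## 7 Extensions and Open Problems

Theorems 4.2 and 6.3 apply to functions whose values are $\ell$-bit strings, by treating each bit separately. The time is polynomial in $\ell$.

Kushilevitz and Mansour ask for derandomization beyond functions of small $L_1$-norm. Theorem 4.2 provides it in one natural case. Suppose a tree sends all but an $\varepsilon$ fraction of the inputs to leaves of depth at most $d$, and is arbitrary below that depth. Its $L_1$-norm may be exponential, yet it is learned to error $\varepsilon$ in deterministic time $poly(n,2^d)$.

The main open problem is whether all polynomial-size trees with linear operations can be learned in polynomial time under every distribution. By Theorem 5.3, membership queries alone cannot achieve this. It would also be interesting to derandomize Theorem 6.3 for $k\ge2$.
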